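# Lost in Translation: The Price of an Imperfect Reporter in LLM-Driven Autonomous Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Planner-Actor-Reporter (PAR) model of He, Chen, Zhang and Yang (2024), a large language model (LLM) sees the physical world only through a pretrained Reporter. The Reporter's error adds to their regret bound a term linear in the number of episodes $T$. We study how far this term can be improved. The governing quantity is $\delta=\Delta_{\rm Rep}\sqrt{H/\lambda_R}$, where $H$ is the horizon, $\Delta_{\rm Rep}$ the pretraining error and $\lambda_R$ the coverage constant.

For Planners that know the world only through language, the correct order is $HT\delta$, and this cost persists for exponentially many episodes. For Planners that also know the physical model, successive powers of $\delta$ appear in turn. We prove lower and upper bounds of the form
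$$H\max_{k\ge1}\min\{T\delta^k,\sqrt{d^kT}\}.$$
The two bounds have the same base $d$ when the vocabulary has at most $H$ symbols. For arbitrary vocabularies, the base lies between $SH$ and $O(S^2H^2)$, where $S$ is the number of states. No observability assumption is needed. The lower bound hides a parity in the Reporter's errors, and the upper bound writes an arbitrary language as a mixture of small ones.

## 1 Introduction

An LLM agent that acts in the physical world needs a module that describes that world in words. He et al. (2024) formalized such agents as PAR systems: a Planner chooses subgoals by prompting an LLM, an Actor carries them out, and a Reporter translates the resulting states into language. The Reporter is trained separately, so its descriptions differ slightly from those in the LLM's pretraining corpus. Their Theorem 5.7 charges for this mismatch a regret of order
$$H^2T\Big(\frac{\Delta_{\rm Rep}}{\lambda_R}+\frac{\Delta_{\rm Rep}^2}{\eta\lambda_R}\Big)=HT\Big(\sqrt{\frac H{\lambda_R}}\,\delta+\frac{\delta^2}\eta\Big),\tag{1}$$
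where $\eta$ measures how well an exploration policy separates the candidate environments. They give no lower bound for this cost. We ask four questions. **(a)** What is its true order for a Planner that works through an LLM? **(b)** How accurate must the Reporter be for exploration to work? **(c)** Does the cost remain if the Planner also knows the physical model? **(d)** Does the size of the language matter?

For Question (a), the order is $HT\delta$. A six-state example forces this regret for exponentially many episodes, even with unlimited access to a perfect LLM (Theorem 4.1). A simple prompting scheme attains it (Theorem 4.2).

For Question (b), there is a threshold at $\eta\asymp\delta^2$. Above it, the second term of (1) can be removed. Below it, the Reporter can erase everything that the exploration policy would reveal (Proposition 4.3).

Our main results concern Questions (c) and (d). A Planner that knows the physical model can learn the first-order effect of the Reporter's error. However, $k$ separate errors can combine into an advantage of order $\delta^k$ that stays invisible until all $k$ are used together (Theorem 5.1). The regret therefore alternates between linear and square-root phases. Theorem 5.2 gives an upper bound of the same shape that does not grow with the vocabulary, apart from the logarithm of the size of the Reporter's function class. Consequently, better pretraining improves the *exponent* of $T$ (Corollary 5.3).

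## 2 Preliminaries and Related Works

**Partial Observability.** Combination locks make general partially observable Markov decision processes (POMDPs) exponentially hard to learn (Krishnamurthy et al., 2016; Jin et al., 2020). Theorem 4.1 uses such a lock. Positive results typically require informative observations (Jin et al., 2020; Golowich et al., 2022) or states disclosed in hindsight (Lee et al., 2023). Amortila et al. (2024) show that an unknown emission can make a tractable latent problem intractable, even when states are decodable. We assume none of these conditions, and use instead that the emission is close to a known one.

**Approximate Models and Polynomial Rewards.** Feng et al. (2019) study learning near a known model under full observability. Huang et al. (2021) obtain rates of the form $\sqrt{d^kT}$ for bandits with polynomial rewards of a fixed degree $k$. In our problem the effective degree grows with $T$, and the number of variables is unbounded. Treating the higher degrees as generic misspecification would inflate them by the square root of the dimension (Lattimore et al., 2020). Our analysis avoids this loss.

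**Techniques.** Algorithm 2 is optimistic posterior sampling (Zhang, 2022; Agarwal and Zhang, 2022), and we use its standard potential argument. We also use the trace-rank argument of Russo and Van Roy (2016) and the change of measure of Auer et al. (2002). Our sparsification combines Maurey's sampling method (Pisier, 1981) with a decomposition into extreme points, which is familiar for quantum measurements (Chiribella et al., 2007). To our knowledge, the construction in Theorem 5.1, the vocabulary-free inequality in Lemma C.1, and the resulting rates are new.

## 3 Theoretical Framework

### 3.1 The PAR System

We use the high-level POMDP of He et al. (2024). All sets are finite. There are $S$ states and $V\ge2$ observation symbols. A latent variable $z\in\mathcal Z$ specifies the transitions $\mathbb P_{z,h}(s'|s,g)$ under subgoal $g$. Any such kernel can be realized by an Actor that executes the subgoal as a single action.

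Episode $t$ starts by announcing a task $\omega^t$. At each step $h\in[H]$, the Planner sees an observation $o_h$, receives the known reward $r_h(o_h,\omega^t)\in[0,1]$, and chooses $g_h$. Observations follow the kernel $\mathbb O(\cdot|s_h)$ in the pretraining corpus, and the Reporter's kernel $\hat{\mathbb O}(\cdot|s_h)$ at deployment.

For a policy $\pi$, let $P_z^\pi$ and $\hat P_z^\pi$ be the corresponding laws of the trajectory $\tau$ of observations and subgoals. Let $\mathcal J_z$ and $\hat{\mathcal J}_z$ be the expected total rewards. We write $P_z(\cdot)$ for the probability of given observations under $\mathbb O$ when the subgoals are imposed.

To isolate the Reporter, we take the LLM to be perfectly pretrained. By Proposition 4.2 of He et al. (2024), its answer to a prompt $\mathtt{pt}$ is then distributed as follows: draw $z'$ with probability proportional to $\mathcal P_{\mathcal Z}(z')P_{z'}(\mathtt{pt})$, and return the next subgoal of the policy $\pi^*_{z'}$ that maximizes $\mathcal J_{z'}$.

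**Assumption 3.1 (Prior Coverage and Distinguishability; He et al., 2024).** The prior satisfies $\mathcal P_{\mathcal Z}(z')\le c_{\mathcal Z}\mathcal P_{\mathcal Z}(z)$ for all $z,z'$. The Planner is given a policy $\pi_{\rm exp}$ with $D_{\rm H}^2(P_z^{\pi_{\rm exp}},P_{z'}^{\pi_{\rm exp}})\ge\eta$ for all $z\ne z'$, where $D_{\rm H}^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$.

### 3.2 Performance Metric and Reporter Error

As in He et al. (2024), regret is measured in the deployed system:
$${\rm Reg}_z(T)=\sum_{t=1}^T\mathbb E\Big[\max_\pi\hat{\mathcal J}_z(\pi,\omega^t)-\hat{\mathcal J}_z(\pi^t,\omega^t)\Big].$$

**Definition 3.2 (Accurate Reporter).** Fix $\delta\in(0,1]$ and an integer $\kappa\ge2$. The Reporter is *$\delta$-accurate* if $\hat{\mathbb O}\le\kappa\mathbb O$ entrywise and
$$H\sum_s\chi_s^2\le\delta^2,\qquad\text{where }\chi_s^2=\sum_o\frac{(\hat{\mathbb O}(o|s)-\mathbb O(o|s))^2}{\mathbb O(o|s)}.$$

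This is the guarantee that He et al. (2024, §5.2–5.3) obtain from contrastive pretraining. They bound the average of $\chi_s^2$ by $\Delta_{\rm Rep}^2$ under a training distribution that gives each state mass at least $\lambda_R$. This yields $\delta^2=H\Delta_{\rm Rep}^2/\lambda_R$. Their bounded function class allows any $\kappa\ge B_{\mathcal F}B^-_{\mathcal F}$. For $\delta>1$, the bound (1) is trivial.

Conversely, each of our hard instances has $\kappa=2$ and leaves some state unperturbed. Giving every other state training mass $\lambda_R\le1/S$ shows that it meets their error guarantee with $\Delta_{\rm Rep}^2=\lambda_R\delta^2/H$.

**Definition 3.3 (Two Kinds of Planner).**

- A *language-only* Planner may use the LLM without restriction. It may also know the rewards, the prior, $\pi_{\rm exp}$, the numerical parameters, the experts $\pi_z^*$ and all text laws $P_z^\pi$.
- A *grounded* Planner also knows the kernels $\{\mathbb P_z\}_{z\in\mathcal Z}$ and $\mathbb O$, and a finite class $\mathcal F$ of $\delta$-accurate kernels that contains $\hat{\mathbb O}$. We assume $|\mathcal F|\ge2$.

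The Planners of He et al. (2024) are language-only, including the one that uses the LLM as a world model. When $|\mathcal Z|=1$, Assumption 3.1 holds trivially and we drop the subscript $z$.

## 4 Planning through Language Alone

### 4.1 A Hard Example

**Theorem 4.1 (Language-Only Lower Bound).** Let $H\ge8$. For every $T$ and every language-only Planner, there is an instance with $|\mathcal Z|=1$, six states, six symbols, three subgoals and a $\delta$-accurate Reporter on which
$${\rm Reg}(T)\ge\frac H{192}\min\Big\{T\delta,\sqrt{2^{\lfloor H/4\rfloor}T}\Big\}.$$

*Proof.* See §B.1.

In this example the Reporter leaks a feature of the state that the corpus never mentions. No prompt can tell the Planner where the leak is.

### 4.2 A Matching Planning Algorithm

Let $n_0=\lceil4\eta^{-1}\log(c_{\mathcal Z}|\mathcal Z|HT)\rceil$.

> **Algorithm 1 (Frozen Prompt).**
> 1. Run $\pi_{\rm exp}$ for $n_0$ episodes, and call the resulting history $\mathcal H_0$.
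> 2. In each later episode, follow the LLM, prompting it with $\mathcal H_0$ and the current episode only.

**Theorem 4.2 (Language-Only Upper Bound).** Suppose Assumption 3.1 holds with $\eta\ge2\delta^2$ and the Reporter is $\delta$-accurate. For every $z$ and every task sequence, Algorithm 1 satisfies
$${\rm Reg}_z(T)\le H(n_0+1)+\tfrac43HT\delta.$$

*Proof.* See §B.2.

Together, Theorems 4.1 and 4.2 identify the linear term as $\Theta(H^{3/2}\lambda_R^{-1/2}\Delta_{\rm Rep}T)$ for all $T\le2^{\lfloor H/4\rfloor}/\delta^2$. The condition $\eta\ge2\delta^2$ excludes only cases in which (1) is of the trivial order $HT$. It is also necessary up to a constant.

**Proposition 4.3 (Distinguishability Threshold).** Let $4\le N\le e^{(H-1)/16}$. For every $T$, there is an instance with $|\mathcal Z|=N$, $c_{\mathcal Z}=1$, $\eta=\delta^2/65$ and a $\delta$-accurate Reporter on which every Planner, even a grounded one, has
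$$\max_z{\rm Reg}_z(T)\ge\frac H{192}\min\{T,\sqrt{NT}\}.$$

*Proof.* See §B.3.

## 5 Performance of Grounded Planners

Define
$$d_-=S\min\{V,H\},\qquad d_+=S\min\{V,\kappa SH^2\}.$$
We always have $d_+\le\kappa d_-^2$, and $d_+=d_-$ when $V\le H$.

### 5.1 Lower Bounds of Every Order

**Theorem 5.1 (Hidden Parity).** Let $V\ge6$, and let $k$ be an integer with $1\le k\le\min\{S/32,H/4\}$. For every $T$, there is a system with $|\mathcal Z|=1$, at most $S$ states, at most $V$ symbols and $|\mathcal F|\le d_-^k$ such that every grounded Planner has
$$\max_{\hat{\mathbb O}\in\mathcal F}{\rm Reg}(T)\ge\frac H{192\,(9k)^k}\min\Big\{T\delta^k,\sqrt{d_-^kT}\Big\}.$$

*Proof.* See §C.1.

The Planner must predict a product of $k$ hidden signs. The Reporter leaks each sign slightly, through one rare word at one unknown location. A prediction has an advantage only if it uses all $k$ leaks. Each sign is reported just once, so the leaks cannot be found separately. Because the words are rare, each leak can have strength of order $\delta/k$ within the $\chi^2$ budget.

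### 5.2 An Upper Bound for Arbitrary Vocabularies

Index the class as $\mathcal F=\{\mathbb O_j\}$, and fix an integer $k\ge1$.

> **Algorithm 2 (Grounded Planning).**
> 1. Run $\pi_{\rm exp}$ for $n_0$ episodes, and let $\hat z$ maximize $\mathcal P_{\mathcal Z}(z')P_{z'}(\mathcal H_0)$.
> 2. Let $P_j^\pi$ be the trajectory law with transitions $\mathbb P_{\hat z}$ and emission $\mathbb O_j$. Let $q$ be uniform on $\mathcal F$, and set $\lambda=\frac15\sqrt{\log|\mathcal F|/(d_+^kT)}$.
> 3. In each later episode, let $Hf_j(\pi)$ be the value of $\pi$ in model $j$ for the current task, and let $\pi_j$ maximize it. Draw $i\sim q$, run $\pi_i$, observe $\tau$, and update
> $$q_j\ \propto\ q_j\,P_j^{\pi_i}(\tau)^{1/4}\exp\big(\lambda f_j(\pi_j)\big).$$
> If all weights vanish, act arbitrarily from then on.

**Theorem 5.2 (Vocabulary-Free Regret).** Under the conditions of Theorem 4.2, for every $z$ and every task sequence, Algorithm 2 satisfies
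$${\rm Reg}_z(T)\le H(n_0+1)+10H\sqrt{d_+^kT\log|\mathcal F|}+7HT\delta^{k+1}.$$
If $|\mathcal Z|=1$, Step 1 and the first term can be omitted.

*Proof.* See §C.3.

Thus the linear term can be reduced to any fixed power of the pretraining error at a polynomial price. The Reporter has about $SV$ free entries, yet $d_+\le\kappa S^2H^2$ however large the language is. The algorithm is not claimed to be computationally efficient.

### 5.3 The Minimax Regret

For $d\ge2$, define
$$\Psi_d(T)=\max_{k\ge1}\min\{T\delta^k,\sqrt{d^kT}\},\qquad K_d=\Big\lfloor\frac{\log T}{\log(d/\delta^2)}\Big\rfloor,\qquad\alpha_d=\frac{\log(d/\delta)}{\log(d/\delta^2)}.$$
Let $\mathfrak R(T)$ be the minimax regret of grounded Planners over systems with horizon $H$, at most $S$ states, at most $V$ symbols, $|\mathcal Z|=1$, $\kappa=2$ and $\log|\mathcal F|\le L$.

**Corollary 5.3 (Regret Staircase).** Let $k=K_{d_-}+1$. If $V\ge6$, $k\le\min\{S/32,H/4\}$ and $L\ge k\log d_-$, then
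$$\frac{H\,\Psi_{d_-}(T)}{192\,(9k)^k}\le\mathfrak R(T)\le17H\sqrt L\;\Psi_{d_+}(T).$$
Moreover, $\delta T^{\alpha_d}\le\Psi_d(T)\le T^{\alpha_d}$, with equality on the right when $T$ is a positive integer power of $d/\delta^2$.

*Proof.* See §C.4.

The factor $(9k)^k$ is a constant whenever $T$ is polynomial in $d_-/\delta$. For $V\le H$ and $d=SV$, the corollary then determines the minimax regret up to the factor $\sqrt L$. As $T$ grows, the regret divided by $H$ passes through the phases
$$T\delta,\quad\sqrt{dT},\quad T\delta^2,\quad\sqrt{d^2T},\quad T\delta^3,\quad\dots$$
Their envelope is $T^{3/4}$ when $\delta=d^{-1/2}$ and $T^{2/3}$ when $\delta=d^{-1}$. It approaches $\sqrt T$ as pretraining improves. For every $V\ge H$, both envelopes have exponent
$$1-\Theta\Big(\frac{\log(1/\delta)}{\log(SH/\delta)}\Big).$$

## 6 Conclusion

The price of an imperfect Reporter depends on what the Planner knows. With language alone, it is $\Theta(HT\delta)$ for exponentially many episodes. With a physical model, it falls through the powers of $\delta$, and a large vocabulary cannot prevent this.

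Our lower bounds concern the worst Reporter allowed by the pretraining guarantee, rather than the typical output of a particular training procedure. The exact base $d$ for $V>H$ and the optimal dependence of the constants on $k$ remain open.

# Appendix

## A A Template for the Hard Instances

All hard instances have a single task and two absorbing states $\sigma\in\{\pm1\}$. An observation consists of a *word* and a *reward bit*, which are independent given the state. The bit has mean $\frac12+\frac\sigma4$ in absorbing state $\sigma$, and mean $\frac12$ elsewhere.

The default law $\nu$ of the word has parameters $n$ and $p$ with $np\le1$. It gives probability $p/2$ to each pair $(\ell,y)\in[n]\times\{\pm1\}$ and the remaining probability to a blank. There are thus $4n+2$ symbols. We say that a state *leaks the sign $b$ through $\ell$* if the probability of $(\ell,y)$ is changed to $p(1+\beta yb)/2$. This law has $\chi^2$-divergence $p\beta^2$ from $\nu$. Absorbing states always use $\nu$.

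The *record* of an episode consists of its observations and subgoals before absorption.

**Lemma A.1.** Let $M\ge4$ and $0<\varepsilon\le\min\{\frac12,\frac16\sqrt{M/T}\}$. Consider instances $u\in[M]$ and a null instance $0$ with the following properties.

1. For each policy, the record has the same law in all instances.
2. The record determines at most one label $U\in[M]$. Given a record that ends in absorption, $\sigma$ has mean $\pm\varepsilon$ in instance $U$ and mean zero in all other instances.
3. In each instance $u\in[M]$, some policy has value at least $H/2+H\varepsilon/8$.

Then any Planner that has the same prior information in all instances $u\in[M]$ has regret at least $HT\varepsilon/32$ in one of them.

*Proof.* Run the same Planner in the null instance too. Let $T_u$ count the episodes with label $u$, and choose $u$ with $\mathbb E_0T_u\le T/M$.

Adjoin the outcomes $\sigma$ to the transcript. Instances $0$ and $u$ then differ only in the conditional law of $\sigma$ in episodes labeled $u$. By the chain rule, the KL divergence of the null transcript law from that of instance $u$ is at most
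$$-\tfrac12\log(1-\varepsilon^2)\,\mathbb E_0T_u\le\varepsilon^2T/M\le1/36.$$
Pinsker's inequality gives $\mathbb E_uT_u\le T/4+T/\sqrt{72}\le3T/8$.

The record determines the number of absorbed steps. Hence the expected total reward in instance $u$ is at most $HT/2+(H\varepsilon/4)\mathbb E_uT_u$. The regret is at least $HT\varepsilon(\frac18-\frac3{32})=HT\varepsilon/32$. ∎

## B Proofs for Section 4: Language-Only Planners

### B.1 Proof of Theorem 4.1

Set $n=1$, $p=4/H$, $m=\lfloor H/4\rfloor$, $M=2^m$ and $\beta=\min\{\delta/3,\frac16\sqrt{M/T}\}$. The subgoals are $+1$, $-1$ and *wait*. The non-absorbing states are pairs $(a,b)\in\{0,1\}\times\{\pm1\}$. Initially $a=1$, and $b$ is a fresh uniform sign at every step.

For a code $u\in\{\pm1\}^m$, the dynamics are as follows.

- At a step $h\le m$, the bit $a$ becomes $a\cdot\mathbf 1\{g_h=u_h\}$.
- At a later step, *wait* keeps $a$, and a subgoal $x\in\{\pm1\}$ leads to the absorbing state $\sigma=xb$.

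Under $\mathbb O$, every state uses the word law $\nu$. Under $\hat{\mathbb O}$, each state $(1,b)$ leaks $b$. Thus $H\sum_s\chi_s^2=8\beta^2\le\delta^2$.

Under $\mathbb O$, the text laws do not depend on $u$, and every policy is optimal. We use the same expert and the same $\pi_{\rm exp}$ for all $u$. A language-only Planner then has the same prior information in all instances. The null instance is the one with emission $\mathbb O$.

Averaging over the fresh sign $b$ shows that every word has law $\nu$ given the past, which is property 1. Label an episode by its first $m$ subgoals, if they form a code. The conditional mean of $\sigma$ is $\beta xy$ if the label is $u$ and the last word of the record is $(1,y)$. It is zero otherwise. Removing the label when that word is blank gives property 2 with $\varepsilon=\beta$.

For property 3, enter the code $u$, wait for a word $(1,y)$, and answer $y$. The expected number of absorbed steps is at least $H-m-1/p\ge H/2$, and each gains $\beta/4$ in expectation. Lemma A.1 completes the proof. ∎

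### B.2 Proof of Theorem 4.2

**Step 1. Compare the two trajectory laws.** With states included, the likelihood ratio of $\hat P_z^\pi$ to $P_z^\pi$ is $\prod_h\hat{\mathbb O}(o_h|s_h)/\mathbb O(o_h|s_h)$. Each factor has conditional second moment at most $1+\delta^2/H$. Marginalizing the states and using Jensen's inequality,
$$\mathbb E_{P_z^\pi}\big[(\hat P_z^\pi/P_z^\pi)^2\big]\le e^{\delta^2}.\tag{2}$$
The total variation distance is therefore at most $\frac12\sqrt{e^{\delta^2}-1}\le\frac23\delta$. For every policy and task,
$$|\hat{\mathcal J}_z-\mathcal J_z|\le\tfrac23H\delta.\tag{3}$$

**Step 2. Bound the posterior odds.** This step uses the fourth-root argument of He et al. (2024). Let
$$W=\sum_{z'\ne z}\frac{\mathcal P_{\mathcal Z}(z')P_{z'}(\mathcal H_0)}{\mathcal P_{\mathcal Z}(z)P_z(\mathcal H_0)}.$$
For one exploration episode, Cauchy–Schwarz and (2) give
$$\mathbb E_{\hat P_z}\big[(P_{z'}/P_z)^{1/4}\big]\le e^{\delta^2/2}(1-\eta)^{1/2}\le e^{-\eta/4}.$$
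The episodes are independent and $x\mapsto x^{1/4}$ is subadditive. Hence
$$\mathbb E\min\{1,HW\}\le\mathbb E(HW)^{1/4}\le(Hc_{\mathcal Z})^{1/4}|\mathcal Z|e^{-n_0\eta/4}\le1/T.\tag{4}$$

**Step 3. Conclude.** Given $\mathcal H_0$ and the task, the LLM defines a fixed policy $\pi$. Under $P_z^\pi$, the posterior odds against $z$ at each step have mean at most $W$, because likelihood ratios have mean at most one. So the LLM draws some $z'\ne z$ during the episode with probability at most $\min\{1,HW\}$. Until then it follows $\pi_z^*$, and therefore
$$\mathcal J_z(\pi_z^*,\omega)-\mathcal J_z(\pi,\omega)\le H\min\{1,HW\}.$$
Apply (3) twice, sum over episodes, and use (4). Exploration adds at most $Hn_0$. ∎

### B.3 Proof of Proposition 4.3

Choose codewords $c(z)\in\{\pm1\}^{H-1}$, $z\in[N]$, at pairwise Hamming distance at least $(H-1)/4$. They exist because a random pair fails with probability at most $e^{-(H-1)/8}\le N^{-2}$. Set $n=p=1$, $\beta^2=\delta^2/(4H)$ and $\varepsilon=\frac16\min\{1,\sqrt{N/T}\}$.

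From the initial state, a subgoal $g\in[N]$ leads to an absorbing state with mean $\varepsilon\mathbf 1\{g=z\}$. One further subgoal, which $\pi_{\rm exp}$ takes, makes the next $H-1$ states spell out $c(z)$ using two probe states $b=\pm1$.

Under $\mathbb O$, probe state $b$ leaks $b$. Under $\hat{\mathbb O}$, no state leaks. Then $H\sum_s\chi_s^2=2H\beta^2/(1-\beta^2)\le\delta^2$ and $\hat{\mathbb O}\le2\mathbb O$. For $z\ne z'$,
$$D_{\rm H}^2(P_z^{\pi_{\rm exp}},P_{z'}^{\pi_{\rm exp}})\ge1-(1-\beta^2)^{(H-1)/8}\ge1-e^{-\delta^2/64}\ge\delta^2/65.$$

At deployment the probe is uninformative. Lemma A.1 applies with $M=N$, with the first subgoal as the label when it lies in $[N]$, and with a null instance in which all outcomes have mean zero. ∎

## C Proofs for Section 5: Grounded Planners

### C.1 Proof of Theorem 5.1

**Step 1. Build the system.** Set
$$m=\Big\lfloor\frac{S-3}{4k}\Big\rfloor,\qquad n=\min\Big\{\Big\lfloor\frac{V-2}4\Big\rfloor,\Big\lfloor\frac H{4k}\Big\rfloor\Big\},\qquad p=\frac{4k}H,\qquad M=(mn)^k.$$
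The hypotheses give $m\ge S/(8k)\ge4$, $n\ge\min\{V,H\}/(9k)$ and $np\le1$. In particular, $M\ge4$ and $\sqrt M\ge d_-^{k/2}/(9k)^k$.

There is an initial state, the two absorbing states, and the states
$$(i,j,b,c)\in[k]\times[m]\times\{\pm1\}^2.$$
Here $i$ is a stage, $j$ is a location, $b$ is a fresh uniform sign at every step, and $c$ is a running product.

The subgoals are *wait* and the pairs $(x,j')\in\{\pm1\}\times[m]$. Waiting changes nothing except for redrawing $b$. In the initial state, $(x,j')$ starts stage 1 at location $j'$ with $c=1$. In stage $i$, the subgoal $(x,j')$ is a *commit*:

- If $i<k$, it starts stage $i+1$ at location $j'$ with running product $cbx$.
- If $i=k$, it leads to the absorbing state $\sigma=cbx$.

**Step 2. Define the Reporters.** Under $\mathbb O$, every state uses $\nu$. For $u=((j_i,\ell_i))_{i\le k}\in([m]\times[n])^k$, let $\mathbb O_u$ be the kernel in which each state $(i,j_i,b,c)$ leaks $b$ through $\ell_i$. Choose $\beta>0$ by
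$$\beta^k=\min\Big\{\Big(\frac\delta{4k}\Big)^k,\frac16\sqrt{\frac MT}\Big\}.$$
Exactly $4k$ states are perturbed, so $H\sum_s\chi_s^2=16k^2\beta^2\le\delta^2$. Let $\mathcal F$ consist of $\mathbb O$ and all $\mathbb O_u$, so that $|\mathcal F|=M+1\le d_-^k$. The null instance uses $\mathbb O$.

**Step 3. Verify Lemma A.1.** The stage and location are functions of the past subgoals, and emissions do not depend on $c$. Call a step *matched* if, for some $i$, it occurs in stage $i$ at location $j_i$ and its word has the form $(\ell_i,y_h)$. The joint law of the record and the signs $b_h$ under $\mathbb O_u$ has density
$$\prod_{h\text{ matched}}(1+\beta y_hb_h)$$
with respect to the null law. Under the null law, the signs are uniform and independent of each other and of the record. Summing over them proves property 1.

The same formula shows that under $\mathbb O_u$ the signs are independent given the record. They have mean $\beta y_h$ at matched steps and mean zero elsewhere. Now $\sigma$ is the product of $x_hb_h$ over the $k$ commits. Its conditional mean is therefore $\pm\beta^k$ if all commits are matched, and zero otherwise. Label a record by the locations and word indices at its $k$ commits, giving no label if a commit is missing or occurs at a blank. This proves property 2 with $\varepsilon=\beta^k$.

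For property 3, visit $j_1,\dots,j_k$ in order. In stage $i$, wait for a word $(\ell_i,y)$ and commit with $x=y$. Then $\sigma$ has conditional mean $\beta^k$, and the expected number of absorbed steps is at least $H-1-k/p\ge H/2$.

Lemma A.1 gives regret at least $HT\beta^k/32$. The lower bound on $\sqrt M$ from Step 1 yields the claim. ∎

### C.2 A Vocabulary-Free Decoupling Inequality

Fix the transitions and the task. Let $R(\tau)\in[0,1]$ be the total reward divided by $H$, so that $f_j(\pi)=\sum_\tau P_j^\pi(\tau)R(\tau)$. Let $*$ be the index of the true Reporter.

**Lemma C.1.** For every $k\ge1$, every distribution $q$ on $\mathcal F$ and all policies $(\pi_i)$,
$$\sum_iq_i\big(f_i(\pi_i)-f_*(\pi_i)\big)\le\sqrt{44\,d_+^kI}+7\delta^{k+1},\qquad\text{where }I=\sum_{i,j}q_iq_jD_{\rm H}^2(P_j^{\pi_i},P_*^{\pi_i}).$$

*Proof.* Discard the symbols that $\mathbb O$ never emits. Write $\mathbb O_j(o|s)=\mathbb O(o|s)(1+\theta_j(s,o))$, with $\theta_j=0$ where $\mathbb O=0$. Under $\mathbb O(\cdot|s)$, the function $\theta_j(s,\cdot)$ has mean zero and second moment $\chi_{j,s}^2$, where $\sum_s\chi_{j,s}^2\le\delta^2/H$.

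**Step 1. Write the language as a mixture of small languages.** The polytope
$$\Big\{v\ge0:\ \sum_ov(o)\mathbb O(o|s)=1\text{ for all }s\Big\}$$
is bounded and contains the all-ones vector. It has $S$ equality constraints, so each vertex has at most $S$ nonzero coordinates. Hence there is a random vertex $v$ with $\mathbb Ev(o)=1$ for every $o$.

Independently for each $h$, let $w_h$ be the average of $\kappa H$ independent copies of $v$. Then $\mathbb O_h^w(o|s)=w_h(o)\mathbb O(o|s)$ is an emission kernel. Together, these $H$ kernels use at most $\min\{V,\kappa SH^2\}$ symbols. Define
$$w(\tau)=\prod_hw_h(o_h),\qquad f_j^w(\pi)=\sum_\tau w(\tau)P_j^\pi(\tau)R(\tau),\qquad\Gamma_{ij}=f_j^w(\pi_i)-f_*^w(\pi_i).$$
Since $\mathbb Ew(\tau)=1$, the left side of the lemma equals $\mathbb E_w\sum_iq_i\Gamma_{ii}$.

**Step 2. Bound the entries by Hellinger distances.** Fix a trajectory $\tau$ with observations $o_h$, and put
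$$\gamma_h(o')=\mathbb E[w_h(o_h)w_h(o')]=1-\frac1{\kappa H}+\frac{\mathbb E[v(o_h)v(o')]}{\kappa H}.$$
Since $\mathbb O_j\le\kappa\mathbb O$, every vertex satisfies $\sum_{o'}\mathbb O_j(o'|s)v(o')\le\kappa$. Thus $\sum_{o'}\mathbb O_j(o'|s)\gamma_h(o')\le1+1/H$ for every $s$. Conditioning on one step at a time gives, for every $j$ and $\pi$,
$$\mathbb E_w\Big[w(\tau)\sum_{\tau'}w(\tau')P_j^\pi(\tau')\Big]=\mathbb E_{\tau'\sim P_j^\pi}\prod_h\gamma_h(o_h')\le e.\tag{5}$$

Abbreviate $P=P_j^{\pi_i}$ and $Q=P_*^{\pi_i}$. By Cauchy–Schwarz,
$$\Gamma_{ij}^2\le\sum_\tau w(\tau)\big(\sqrt{P(\tau)}-\sqrt{Q(\tau)}\big)^2\cdot\sum_{\tau'}2w(\tau')\big(P(\tau')+Q(\tau')\big).$$
Taking expectations and applying (5) to both $P$ and $Q$,
$$\mathbb E_w\Gamma_{ij}^2\le8e\,D_{\rm H}^2(P_j^{\pi_i},P_*^{\pi_i}).\tag{6}$$

**Step 3. Factor the values through one Hilbert space.** Fix $w$. For a function $\theta(s,o)$, let $m_{h,s}(\theta)=\sum_o\mathbb O_h^w(o|s)\theta(s,o)$. Define
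$$\mathcal E_h=\bigoplus_s\Big(L^2\big(\mathbb O_h^w(\cdot|s)\big)\oplus\mathbb R\Big),\qquad\psi_h(\theta)=\big(\theta(s,\cdot),\sqrt H\,m_{h,s}(\theta)\big)_s\in\mathcal E_h,$$
and let $\phi_j=\bigotimes_h(1,\psi_h(\theta_j))\in\bigotimes_h(\mathbb R\oplus\mathcal E_h)$. We claim that each policy $\pi$ has a vector $a(\pi)$ with
$$f_j^w(\pi)=\langle a(\pi),\phi_j\rangle\ \text{ for all }j,\qquad\|a(\pi)\|^2\le e.\tag{7}$$

Run $\pi$ in the POMDP with emissions $\mathbb O_h^w$. In this POMDP, $f_j^w(\pi)=\mathbb E[R\prod_h(1+\theta_j(s_h,o_h))]$. We show by backward induction that, for every full history $\xi$ ending at $s_h$, there is a vector $a_\xi$ with
$$\mathbb E\Big[R\prod_{r\ge h}(1+\theta(s_r,o_r))\,\Big|\,\xi\Big]=\Big\langle a_\xi,\bigotimes_{r\ge h}(1,\psi_r(\theta))\Big\rangle\quad\text{for all }\theta,$$
and $\|a_\xi\|^2\le(1+1/H)^{H-h+1}$. A completed history has $a_\xi=R$.

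For the inductive step, let $s=s_h$. Let $A(o)$ be the conditional mean of the next vector given $\xi$ and $o_h=o$, and let $\bar A$ be its mean over $o\sim\mathbb O_h^w(\cdot|s)$. Then
$$\mathbb E_o[(1+\theta(s,o))A(o)]=\bar A+m_{h,s}(\theta)\bar A+\mathbb E_o\big[\theta(s,o)(A(o)-\bar A)\big].$$
So we take $a_\xi$ to have the three nonzero blocks $\bar A$, $\bar A/\sqrt H$ and $A(\cdot)-\bar A$. They are paired with $1$, $\sqrt H\,m_{h,s}(\theta)$ and $\theta(s,\cdot)$, respectively. Its squared norm is
$$(1+1/H)\|\bar A\|^2+\mathbb E_o\|A(o)-\bar A\|^2\le(1+1/H)\,\mathbb E_o\|A(o)\|^2.$$
This completes the induction. Averaging over $s_1$ proves (7).

**Step 4. Split by degree.** The vector $\phi_j$ is the orthogonal sum of the components $\bigotimes_{h\in B}\psi_h(\theta_j)$ over $B\subseteq[H]$. Let $\phi_j^{\le}$ and $\phi_j^{>}$ collect those with $|B|\le k$ and $|B|>k$.

The part $\phi_j^{\le}$ is a polynomial of degree at most $k$ in the values $\theta_j(s,o)$ at the symbols used by $w$. There are at most $d_+$ such values, and constant terms cancel in $\phi_j^{\le}-\phi_*^{\le}$. Hence the matrix with entries $\langle a(\pi_i),\phi_j^{\le}-\phi_*^{\le}\rangle$ has rank at most $\sum_{r=1}^kd_+^r\le2d_+^k$.

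For the other part, note that $m_{h,s}(\theta_j)$ is an average of $\kappa H$ independent copies of $\sum_ov(o)\mathbb O(o|s)\theta_j(s,o)$. Each copy has mean zero and, by Jensen's inequality, second moment at most $\chi_{j,s}^2$. Therefore
$$\mathbb E_w\|\psi_h(\theta_j)\|^2\le(1+1/\kappa)\sum_s\chi_{j,s}^2\le2\delta^2/H.$$
Since the $w_h$ are independent, $\delta\le1$ and $k\ge1$,
$$\mathbb E_w\|\phi_j^>\|^2\le\sum_{r>k}\frac{(2\delta^2)^r}{r!}\le(e^2-3)\,\delta^{2k+2}.\tag{8}$$

**Step 5. Take the trace.** Let $G_{ij}=\sqrt{q_iq_j}\,\Gamma_{ij}$, and write $G=G^{\le}+G^>$ according to Step 4. Let $\Pi$ be the orthogonal projection onto the column space of $G^{\le}$. Then
$${\rm tr}\,G={\rm tr}(\Pi G)+{\rm tr}\big(({\rm Id}-\Pi)G^>\big)\le\sqrt{2d_+^k}\,\|G\|_{\rm F}+\|G^>\|_{\rm nuc}.$$
The nuclear norm of a product is at most the product of the Frobenius norms. By (7),
$$\|G^>\|_{\rm nuc}\le\sqrt e\,\Big(\sum_jq_j\|\phi_j^>-\phi_*^>\|^2\Big)^{1/2}.$$
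Average over $w$, and apply Jensen's inequality with (6) and (8):
$$\mathbb E_w{\rm tr}\,G\le\sqrt{16e\,d_+^kI}+\sqrt{4e(e^2-3)}\;\delta^{k+1}.$$
The lemma follows from $16e<44$ and $4e(e^2-3)<49$. ∎

### C.3 Proof of Theorem 5.2

The event $\hat z\ne z$ implies $W\ge1$, so by (4) it has probability at most $1/T$. This event and the exploration phase together cost at most $H(n_0+1)$.

Condition on $\hat z=z$, and number the remaining episodes from 1. Write $f_j^t$ for the optimal normalized value of model $j$ in episode $t$, and let $q^t$ be the sampling distribution. Define
$$\Phi_t=\log\Big(\frac1{|\mathcal F|}\sum_j\prod_{r<t}\Big(\frac{P_j^{\pi^r}(\tau^r)}{P_*^{\pi^r}(\tau^r)}\Big)^{1/4}e^{\lambda(f_j^r-f_*^r)}\Big).$$
Then $\Phi_1=0$, and the term $j=*$ gives $\Phi_t\ge-\log|\mathcal F|$. By Cauchy–Schwarz,
$$\Phi_{t+1}-\Phi_t\le\frac12\log\sum_jq_j^t\sqrt{\frac{P_j^{\pi^t}(\tau^t)}{P_*^{\pi^t}(\tau^t)}}+\frac12\log\sum_jq_j^te^{2\lambda(f_j^t-f_*^t)}.$$

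Let $I_t$ be the quantity $I$ of Lemma C.1 in episode $t$. By Jensen's inequality, the first term has conditional mean at most $-I_t/2$. By Hoeffding's lemma, the second is at most $\lambda\sum_jq_j^t(f_j^t-f_*^t)+\lambda^2/4$. Summing over $t$,
$$\sum_t\mathbb E\Big[f_*^t-\sum_jq_j^tf_j^t\Big]\le\frac{\log|\mathcal F|}\lambda+\frac{\lambda T}4-\sum_t\frac{\mathbb EI_t}{2\lambda}.$$

The normalized regret of episode $t$ is $f_*^t-\sum_jq_j^tf_j^t$ plus the left side of Lemma C.1. Since $\sqrt{44d_+^kI_t}-I_t/(2\lambda)\le22\lambda d_+^k$, the total normalized regret is at most
$$\frac{\log|\mathcal F|}\lambda+25\lambda d_+^kT+7T\delta^{k+1}.$$
Substituting the value of $\lambda$ proves the theorem. ∎

### C.4 Proof of Corollary 5.3

The sequence $T\delta^r$ is nonincreasing in $r$, and $\sqrt{d^rT}$ is increasing. The first is at least the second exactly when $r\le K_d$. Hence $\Psi_d(T)=T\delta$ if $K_d=0$, and otherwise
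$$\Psi_d(T)=\max\Big\{\sqrt{d^{K_d}T},\ T\delta^{K_d+1}\Big\}.$$

For the lower bound, apply Theorem 5.1 at order $K_{d_-}+1$, and also at order $K_{d_-}$ if this is positive. For the upper bound, apply Theorem 5.2 at order $K_{d_+}$ if this is positive. If $K_{d_+}=0$, play the expert policy, whose regret is at most $\frac43HT\delta$ by (3).

Finally, let $x=\log T/\log(d/\delta^2)$, so that $T^{\alpha_d}=T\delta^x=\sqrt{d^xT}$. The bounds on $\Psi_d$ follow from $K_d\le x<K_d+1$, with equality on the right when $x$ is a positive integer. ∎
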